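\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rem}{\vspace{0.2cm}\noindent\textbf{Remark. }}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{Asymptotically Tight Mutual Information Generalization Error Bounds Characterize Regularized Empirical Risk Minimization}
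\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which learning algorithms admit tight individual-sample mutual information bounds on the generalization error. Zhou, Tian and Liu obtained an exact bound for the vector quadratic Gaussian problem by decomposing the loss. We optimize the square-root mutual information bound over all decompositions, and show that the optimum is governed by an influence operator: the generalization error is its trace, and the best bound is, on a finite alphabet and up to a factor $1+o(1)$, its trace norm. We then show that the two asymptotically agree for every regularized empirical risk minimizer. This holds for arbitrary hypothesis classes on finite alphabets, and for Lipschitz parametric classes on arbitrary data, without convexity or smoothness. Conversely, a continuous learning rule with asymptotically tight bounds must be a regularized empirical risk minimizer. Lastly, in high-dimensional stochastic convex optimization, we show that no decomposition gives a dimension-free square-root bound for any accurate learner.
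\end{abstract}

\section{Introduction}

Information-theoretic bounds control the generalization error of an algorithm through the dependence between its output and its training data \cite{russo,xu,bu}. Many refinements are available, and so are many examples on which they are loose \cite{haghifam,livni,attias}. What has been missing is a way to tell, for a given algorithm, whether a loose bound reflects a poor analysis or a limit of mutual information itself.

Zhou, Tian and Liu \cite{ztl} approached this question through the quadratic Gaussian location problem. They gave a KL-divergence-based bound that equals the generalization error of the sample mean. In the vector case a further idea was needed: the loss is written as a sum of components, and each component is charged only for the information in the feature of the hypothesis that it uses. They conjectured that the effect behind this tightness is present in other problems. Their example, however, has Gaussian data, a quadratic loss and a linear algorithm all at once, and it does not reveal which of these matters.

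In this work, we show that none of them does. What matters is that the sample mean minimizes an empirical risk. We study the best mutual information bound that any decomposition can give, and prove an achievability result and a converse for it. Together they identify the best bound with the trace norm of an operator whose trace is the generalization error. Tightness is therefore a matter of this operator being nearly positive semidefinite. We prove that this holds for every regularized empirical risk minimizer (ERM), and that among continuous learning rules it holds for no other. The Gaussian setting keeps a central role in the proof: the empirical process is nearly Gaussian, hence nearly rotation invariant, and an optimizer cannot be better aligned with a rotated sample than with its own.

These results concern samples that are large relative to the problem. We also consider high-dimensional stochastic convex optimization, where mutual information is known to grow with the dimension \cite{livni}. Decomposition removes this obstacle on the known hard instance. We construct an instance on which every decomposition fails, for every accurate learner.

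Section \ref{sec:pre} gives the definitions and reviews earlier work. Section \ref{sec:formula} proves the trace norm formula, which Section \ref{sec:gauss} applies to the quadratic problem. Section \ref{sec:erm} contains the characterization of tightness, and Section \ref{sec:sco} the high-dimensional result. Section \ref{sec:conc} concludes, and two technical lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Generalization Error}

The samples $Z_{[n]}=(Z_1,\ldots,Z_n)$ are i.i.d.\ with law $\xi$ on $\Zc$, and $\tilde Z\sim\xi$ is independent of everything else. An algorithm is a kernel $P_{W|Z_{[n]}}$ with output in $\Wc$. All spaces are standard Borel. Algorithms are assumed invariant under permutations of the samples, which a random shuffle achieves without changing the generalization error. For an integrable loss $\ell$, write $L_\xi(w)=\Eb\ell(w,\tilde Z)$ and $L_{Z_{[n]}}(w)=\frac1n\sum_i\ell(w,Z_i)$. Then
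\begin{align}
\gen\triangleq\Eb[L_\xi(W)-L_{Z_{[n]}}(W)]=\Eb F(W,Z_1),\qquad F(w,z)\triangleq L_\xi(w)-\ell(w,z).
\end{align}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\|\cdot\|_*$ for the trace norm (the sum of the singular values). The letter $N$ denotes an independent standard Gaussian variable or vector. Information is in nats.

\subsection{Decomposed Mutual Information Bounds}

A \emph{decomposition} is a finite or countable family of features $U_j$, each generated from $W$ by a channel, and components $G_j(u,z)$, such that for all $w$ and all $z$ in the support of $\xi$,
\begin{align}
F(w,z)=a(w)+b(z)+\sum_j\Eb[G_j(U_j,z)\mid W=w].\label{eq:dec}
\end{align}
Here $a(W)$ and $b(\tilde Z)$ are integrable, and the series of absolute values is dominated by another such sum $a'(w)+b'(z)$. By moving the means into $b$, we may take $\Eb G_j(U_j,z)=0$. Suppose $G_j(U_j,z)$ is sub-Gaussian with variance proxy $\sigma_j^2(z)$, where $s_j^2\triangleq\Eb\sigma_j^2(\tilde Z)<\infty$.

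Let $Z'\sim\xi$ be coupled with $W$ in any way. The Donsker--Varadhan inequality gives
$|\Eb[G_j(U_j,z)\mid Z'=z]|\le\sigma_j(z)\sqrt{2\KL(P_{U_j|Z'=z}\|P_{U_j})}$.
Since $\Eb F(W,\tilde Z)=0$, the Cauchy--Schwarz inequality yields
\begin{align}
|\Eb F(W,Z')|\le\sum_j\sqrt{2s_j^2\,I(U_j;Z')}.\label{eq:basic}
\end{align}
Taking $Z'=Z_1$, the best bound of this form is
\begin{align}
\gen\le\B\triangleq\inf_{\text{decompositions}}\ \sum_j\sqrt{2s_j^2\,I(U_j;Z_1)}.
\end{align}
With deterministic features, this is the sub-Gaussian mutual information form of \cite[Corollary 5]{ztl}. The telescoping sums used in chaining \cite{asadi,chain} are also decompositions. The definition applies to any $F$ that is centered in $z$, and $\B=\B(F)$ is subadditive in $F$. Like the reference distribution in \cite{ztl}, the decomposition may depend on $\xi$ and on the algorithm.

\subsection{Regularized Empirical Risk Minimization}

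A regularizer is any function $R$ from distributions on $\Wc$ to $(-\infty,\infty]$ that does not depend on the samples. Let $J(\rho)=\Eb_\rho L_{Z_{[n]}}+R(\rho)$ and $V(Z_{[n]})=\inf_\rho J(\rho)$. The algorithm $\rho=P_{W|Z_{[n]}}$ is an \emph{$\epsilon$-approximate regularized ERM} if, for some $R$, $V$ is integrable and $\Eb[J(\rho)-V]\le\epsilon$. The case $\epsilon=0$ includes ERM, arbitrary penalties and constraints on $w$, and the Gibbs algorithm.

Let $Z'_{[n]}\sim\xi^n$ be coupled with $Z_{[n]}$, and conditionally independent of $W$ given $Z_{[n]}$. Taking expectations in $V(Z'_{[n]})\le J(\rho)+\Eb_\rho[L_{Z'_{[n]}}-L_{Z_{[n]}}]$ shows that such an algorithm satisfies
\begin{align}
\frac1n\sum_{i=1}^n\Eb F(W,Z_i')\le\gen+\epsilon.\label{eq:couple}
\end{align}

\subsection{Existing Results on Tightness}

The individual-sample approach is due to Bu et al.\ \cite{bu}. For the quadratic Gaussian problem, the correct order was obtained by stochastic chaining \cite{chain} and by centering at the optimal hypothesis \cite{wu}, and the exact value in \cite{ztl}. Wu et al.\ \cite{wu} also obtain fast rates in other problems under a central condition.

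Exact expressions are known in terms of other quantities. Aminian et al.\ \cite{aminian} express the generalization error of the Gibbs algorithm through the symmetrized KL information. Dong et al.\ \cite{dong} and Lu et al.\ \cite{lu} give exact bounds through the information in binarized losses evaluated on a supersample. These results do not determine what can be obtained from the mutual information between features of the hypothesis and one sample.

On the negative side, Haghifam et al.\ \cite{haghifam} showed that several bounds fail for gradient descent in stochastic convex optimization. Lower bounds for all accurate learners were proved by Livni \cite{livni} for mutual information, by Attias et al.\ \cite{attias} for conditional mutual information, and by Yueksel \cite{yueksel} for its loss-difference version. Each treats specified information measures, with no optimization over decompositions. Sefidgaran et al.\ \cite{sefidgaran} circumvent the instances of \cite{livni,attias} by projection and lossy compression.

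\section{A Trace Norm Formula for the Best Bound}\label{sec:formula}

Let $\Hc$ be the space of mean-zero functions in $L^2(\xi)$. Define the \emph{influence kernel} and its operator by
\begin{align}
K(z',z)=\Eb[F(W,z')\mid Z_1=z]-\Eb F(W,z'),\qquad (Kg)(z')=\Eb[K(z',Z_1)g(Z_1)].
\end{align}
The kernel measures how much training on $z$ helps on $z'$. We say that $F$ has \emph{finite rank} if
\begin{align}
F(w,z)=b(z)+\ip{x(w)}{g(z)},\qquad\Eb|x(W)|^2<\infty,\label{eq:rank}
\end{align}
where $g=(g_1,\ldots,g_r)$ is orthonormal in $\Hc$. Quadratic losses and bounded losses on finite alphabets are examples. With $\bar x(z)=\Eb[x(W)\mid Z_1=z]-\Eb x(W)$, we then have $K(z',z)=\ip{g(z')}{\bar x(z)}$, and hence
\begin{align}
\Tr K=\Eb\ip{x(W)}{g(Z_1)}=\gen .
\end{align}
An asymptotic form of this identity underlies classical information criteria \cite{konishi}.

\begin{theorem}\label{thm:formula}
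For every algorithm, the following statements hold.
\begin{enumerate}
\item[(i)] If $F$ has finite rank, then $\B\le\|K\|_*$.
\item[(ii)] For any $F$, let $\Pi$ be the conditional expectation onto a partition of $\Zc$ into $k$ cells, each of probability at least $p$. Then $\B\ge\|\Pi K\Pi\|_*/(1+\delta)$, where $\delta=\sqrt{\ln(ek)/(np)}$.
\end{enumerate}
In particular, for a bounded loss on an alphabet of $k$ symbols, each of probability at least $p$,
\begin{align}
\gen=\Tr K,\qquad\frac{\|K\|_*}{1+\delta}\le\B\le\|K\|_* .\label{eq:formula}
\end{align}
\end{theorem}

Part (i) uses features that are observed through very noisy Gaussian channels. In this regime mutual information is quadratic and singular value decompositions apply, as in the local information geometry of \cite{huang}. We need the following fact \cite[Lemma 1]{gsv}: if $X$ has finite variance, then $2\sigma^2I(X;X+\sigma N)$, which is at most $\Var X$, tends to $\Var X$ as $\sigma\to\infty$.

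\begin{proof}
(i) Rotate $x$ and $g$ together so that the coordinates of $\bar x$ are orthogonal. Then $\|K\|_*=\sum_a\|\bar x_a\|_2$. By subadditivity, it suffices to prove $\B\le\|\bar x\|_2$ when $r=1$.

Suppose first that $|x|\le M$. Take $U=x(W)+\sigma N$ and $G(u,z)=ug(z)$, for which $s^2\le\sigma^2+M^2$. Since $Z_1-x(W)-U$ is a Markov chain, $I(U;Z_1)=I(U;x(W))-I(U;x(W)\mid Z_1)$. The fact above and dominated convergence give
\begin{align*}
2(\sigma^2+M^2)I(U;Z_1)\longrightarrow\Var x(W)-\Eb\Var(x(W)\mid Z_1)=\|\bar x\|_2^2 .
\end{align*}
For general $x$, split it according to the size of $|x|$ into bounded pieces $x^{(l)}$, $l\ge0$, with disjoint supports and $\sum_{l\ge1}\|x^{(l)}(W)\|_2\le\eta$. Treating each piece as above gives $\B\le\|\bar x\|_2+2\eta$, and $\eta$ is arbitrary.

(ii) Let $h=(h_a)$ and $g=(g_a)$ be left and right singular vectors of $\Pi K\Pi$. They are orthonormal systems in $\Hc$, constant on the cells. Insert any decomposition. The terms $a(w)$ and $b(z)$ vanish because $h$ and $g$ are centered, so
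\begin{align}
\|\Pi K\Pi\|_*=\Eb\big[F(W,\tilde Z)\ip{h(\tilde Z)}{g(Z_1)}\big]=\sum_j\Eb\ip{y_j(U_j)}{\bar g_j(U_j)},\label{eq:pair}
\end{align}
where $y_j(u)=\Eb[G_j(u,\tilde Z)h(\tilde Z)]$ and $\bar g_j(u)=\Eb[g(Z_1)\mid U_j=u]$. We bound one term and drop the index $j$.

Bessel's inequality gives $|y(u)|^2\le\Eb G(u,\tilde Z)^2$. A centered variable with variance proxy $\sigma^2$ has second moment at most $\sigma^2$ and fourth moment at most $16\sigma^4$. Hence, using Minkowski's inequality for the second bound,
\begin{align}
\Eb|y(U)|^2\le s^2,\qquad\big\||y(U)|^2\big\|_2\le4s^2.\label{eq:moments}
\end{align}
For a cell $c$, put $\Delta_u(c)=\Pb(Z_1\in c\mid U=u)/\xi(c)-1$, and let $M(u)=\max_c\Delta_u(c)\ge0$. Bessel's inequality also gives $|\bar g(u)|\le\|\Delta_u\|_2$. The function $\varphi(t)=(1+t)\ln(1+t)-t$ satisfies $\varphi(t)\ge t^2/(2+2t_+/3)$ for $t\ge-1$. By data processing,
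\begin{align*}
I(U;Z_1)\ge\Eb\sum_c\xi(c)\varphi(\Delta_U(c))\ge\Eb\frac{|\bar g(U)|^2}{2(1+M(U)/3)}.
\end{align*}
Two applications of the Cauchy--Schwarz inequality now show that
\begin{align}
\Eb\ip{y(U)}{\bar g(U)}\le\sqrt{2I(U;Z_1)\,\Eb\big[|y(U)|^2(1+M(U)/3)\big]}\le\sqrt{2s^2I(U;Z_1)}\sqrt{1+\tfrac43\|M(U)\|_2}.\label{eq:oneterm}
\end{align}
Let $\hat\xi$ be the empirical distribution. By permutation invariance, $\Delta_U(c)=\Eb[\hat\xi(c)/\xi(c)-1\mid U]$. Thus $\|M(U)\|_2\le\|\hat M\|_2$, where $\hat M=\max_c\hat\xi(c)/\xi(c)-1\ge0$. Bernstein's inequality \cite[Theorem 2.10]{blm} and a union bound give
\begin{align*}
\Pb\left(\hat M>\sqrt{\frac{2(t+\ln k)}{np}}+\frac{t+\ln k}{3np}\right)\le e^{-t},
\end{align*}
so $\|\hat M\|_2\le\sqrt2(\delta+\delta^2/3)$. The last factor in (\ref{eq:oneterm}) is therefore at most $1+\delta$. Summing over $j$ completes the proof.
\end{proof}

The converse uses sub-Gaussianity only through (\ref{eq:moments}), so it also holds under the conventions of \cite{xu} and \cite{bu}. It extends beyond the square-root form as well. For a centered component, define
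\begin{align*}
\Gamma_j=\sup\{\Eb G_j(U_j,Z'):\ Z'\sim\xi,\ I(U_j;Z')\le I(U_j;Z_1)\},
\end{align*}
a distortion-rate quantity of the kind used in \cite{masiha}. No valid bound that sees the dependence only through an upper bound on the mutual information can be smaller. This includes the terms of \cite[Corollary 5]{ztl} for every reference distribution $Q$, since $\Eb\KL(P_{U|Z'}\|Q)=I(U;Z')+\KL(P_U\|Q)$.

\begin{proposition}\label{prop:robust}
In the setting of (\ref{eq:formula}), for each $\eta\in(0,1)$ there are $C,c>0$, depending only on $\eta$ and $p$, such that every decomposition, sub-Gaussian or not, satisfies
\begin{align*}
\sum_j\Gamma_j\ge(1-\eta)\|K\|_*-Ce^{-cn}\sum_j\|G_j(U_j,\tilde Z)\|_2 .
\end{align*}
\end{proposition}

\begin{proof}
We keep the notation above, with the partition into symbols. Choose $0<\tau\le\sqrt p/2$ so that $|2\varphi(t)-t^2|\le\eta t^2$ for $|t|\le2\tau/\sqrt p$. Let $E=\{u:\|\Delta_u\|_2\le\tau\}$ and
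\begin{align*}
\Delta'_u(z)=(1-\eta)\big\langle h(z),\ \bar g(u)\one_E(u)-\Eb[\bar g(U)\one_E(U)]\big\rangle .
\end{align*}
This function is centered in each argument and bounded by $2\tau/\sqrt p\le1$. Hence $1+\Delta'_u(z)$ is the density, relative to $P_U\otimes\xi$, of a coupling $(U,Z')$. It satisfies
\begin{align*}
I(U;Z')\le\tfrac12(1+\eta)(1-\eta)^2\Eb[|\bar g(U)|^2\one_E]\le\tfrac12(1-\eta)\Eb[\|\Delta_U\|_2^2\one_E]\le I(U;Z_1).
\end{align*}
Since $\Eb y(U)=0$ and $|\bar g|\le p^{-1/2}$, it follows that
\begin{align*}
\Gamma\ge(1-\eta)\Eb[\ip{y}{\bar g}\one_E]\ge(1-\eta)\Eb\ip{y}{\bar g}-\|G(U,\tilde Z)\|_2\sqrt{\Pb(U\notin E)/p}.
\end{align*}
Let $D=\|\hat\xi/\xi-1\|_{L^2(\xi)}\le p^{-1/2}$. Then $\|\Delta_U\|_2\le\Eb[D\mid U]$, so $\Pb(U\notin E)\le(2/\tau)\Eb(D-\tau/2)_+$. This is exponentially small in $n$ by Hoeffding's inequality. Now sum over $j$ and use (\ref{eq:pair}).
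\end{proof}

\section{The Quadratic Gaussian Setting Revisited}\label{sec:gauss}

Let $\ell(w,z)=(w-z)^TA(w-z)$ with $A\succ0$, and let $\xi$ have mean $\mu$ and covariance $\Sigma\succ0$. Write $\bar Z$ for the sample mean.

\begin{corollary}\label{cor:quad}
For $W=\bar Z$, every such $\xi$ and every $n$, we have $\B=\gen=\frac2n\Tr(A\Sigma)$. If $\xi$ is Gaussian and $W=M\bar Z$ for a square matrix $M$, then
\begin{align}
\gen=\frac2n\Tr(\Sigma^{1/2}AM\Sigma^{1/2}),\qquad\B=\frac2n\|\Sigma^{1/2}AM\Sigma^{1/2}\|_* .
\end{align}
\end{corollary}

\begin{proof}
Here (\ref{eq:rank}) holds with $g(z)=\Sigma^{-1/2}(z-\mu)$ and $x(w)=2\Sigma^{1/2}Aw$. Thus $\bar x=Dg$, where $D=\frac2n\Sigma^{1/2}AM\Sigma^{1/2}$. Theorem \ref{thm:formula} gives $\Tr D=\gen\le\B\le\|D\|_*$, and the two ends agree when $M=\Id$.

For Gaussian data and orthogonal $O$, define $Z'$ by $g(Z')=Og(Z_1)$. Then $Z'\sim\xi$ and $I(U_j;Z')=I(U_j;Z_1)$ for every feature. By (\ref{eq:basic}), $\B\ge\Tr(O^TD)$. Maximizing over $O$ gives $\|D\|_*$.
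\end{proof}

Exact tightness of the optimized bound for the sample mean thus needs neither Gaussian data nor a reference distribution. On the other hand, Gaussian data and a linear algorithm are not sufficient, since the bound is tight only when $AM$ is symmetric and positive semidefinite. For invertible $M$, the estimator $M\bar Z$ is then the minimizer of $L_{Z_{[n]}}(w)+w^T(AM^{-1}-A)w$. The next section shows that this link to regularization is general.

\section{Tightness and Regularized Empirical Risk Minimization}\label{sec:erm}

\subsection{Tight Bounds on Finite Alphabets}

The first result places no restriction on the hypothesis class or the regularizer.

\begin{theorem}\label{thm:finite}
Let $\Zc$ be finite, $p=\min_z\xi(z)$ and $\ell\in[0,1]$. For every $\epsilon$-approximate regularized ERM and every $1\le t\le\sqrt{np}/18$,
\begin{align}
\left(1-\frac{18t}{\sqrt{np}}\right)\B\le\gen+\epsilon+\frac{e^{-t^2/2}}{12\sqrt p}.
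\end{align}
In particular, taking $t^2=6\ln n$, if $\epsilon=0$ and $np/\ln n\to\infty$, then $\gen\le\B\le(1+o(1))\gen+O(n^{-2})$.
\end{theorem}

A usual central limit theorem has an additive error that would be as large as $\gen$ itself. We use instead the following comparison for convex functions, in which the main error is a change of scale. It is proved in Appendix \ref{app:clt}.

\begin{lemma}\label{lem:clt}
Let $S$ be a sum of $n$ i.i.d.\ centered random vectors with identity covariance and norm at most $\beta$. Let $t\ge1$, $\kappa=6\beta t<\sqrt n/2$ and $\omega=n\beta e^{-t^2/2}/12$. Then every convex $1$-Lipschitz function $\psi$ satisfies
\begin{align*}
\Eb\psi\big((\sqrt n-2\kappa)N\big)-\omega\le\Eb\psi(S)\le\Eb\psi\big((\sqrt n+\kappa)N\big)+\omega .
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Write $F=\ip{x(w)}{g(z)}$ for an orthonormal basis $g$ of $\Hc$. Then $|x|\le1/2$ and $|g|\le\beta\triangleq p^{-1/2}$. Let $S=\sum_ig(Z_i)$ and $X=\Eb[x(W)\mid Z_{[n]}]$. The matrix of $K$ is $\Eb[XS^T]/n$, so $n\|K\|_*=\Eb\ip X{OS}$ for some orthogonal $O$. The function
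\begin{align*}
\psi(y)=\sup_\rho\big\{\ip{\Eb_\rho x}y-n\Eb_\rho L_\xi-nR(\rho)\big\}
\end{align*}
is convex and $\frac12$-Lipschitz, and $\psi(S)=-nV(Z_{[n]})$. Inserting the algorithm's own $\rho$ gives $\psi(y)\ge\ip X{y-S}-nJ(\rho)$. We take $y=cOS$ with $c=(\sqrt n-2\kappa)/(\sqrt n+\kappa)$, and obtain
\begin{align*}
cn\|K\|_*-n\,\gen\le\Eb\psi(cOS)-\Eb\psi(S)+n\epsilon .
\end{align*}
By Lemma \ref{lem:clt} and the rotation invariance of $N$,
\begin{align*}
\Eb\psi(cOS)\le\Eb\psi\big((\sqrt n-2\kappa)N\big)+\omega/2\le\Eb\psi(S)+\omega .
\end{align*}
The claim follows from $c\ge1-3\kappa/\sqrt n$ and $\B\le\|K\|_*$.
\end{proof}

\subsection{Tight Bounds for General Data}

We next allow an arbitrary data distribution, for which $F$ can have infinite rank.

\begin{theorem}\label{thm:lip}
Fix $\xi$ and $\Wc\subseteq\Rb^d$, and suppose $|F(w,z)-F(w',z)|\le m(z)|w-w'|$ with $m\in L^2(\xi)$. For each $n$, let $W$ be an $\epsilon_n$-approximate regularized ERM, with a regularizer that may depend on $n$. Suppose $\Eb|W-w_n|^4\le a_n^4$ for some $w_n\in\Wc$ and $a_n>0$, and that $\epsilon_n=o(a_n/\sqrt n)$. Then
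\begin{align}
\B=\gen+o(a_n/\sqrt n).
\end{align}
\end{theorem}

When $a_n=O(n^{-1/2})$, the error is $o(1/n)$. In regular models, mutual information therefore recovers Takeuchi's bias term \cite{konishi} with its exact constant. The theorem also covers nonsmooth losses, active constraints and nonconvex penalties.

The proof reduces the rank through the next lemma, which is proved by chaining in Appendix \ref{app:chain}. We write $\Gb f=n^{-1/2}\sum_if(Z_i)$, and $\Gb'f$ for the same sum over $Z'_{[n]}$.

\begin{lemma}\label{lem:chain}
Let $F$ be centered in $z$ and Lipschitz as above, with $0\in\Wc$, $F(0,\cdot)=0$ and $\Eb|W|^4\le1$. Let $\eta>0$. Every partition with cell probabilities at least $p_0$ has a refinement, with cell probabilities at least $p(\eta,p_0,m,\xi,d)>0$, such that $F'=F-\Pi F$ satisfies
\begin{align*}
\sqrt n\,\B(F')\le\eta,\qquad|\Eb\,\Gb'F'(W,\cdot)|\le\eta
\end{align*}
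for every $Z'_{[n]}\sim\xi^n$ coupled with $W$. Here $\Pi$ acts on the variable $z$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
Replace $w$ by $(w-w_n)/a_n$ and $F$ by $(F-F(w_n,\cdot))/a_n$. Lemma \ref{lem:chain} then applies for each $n$, and (\ref{eq:couple}) holds with $\epsilon=o(n^{-1/2})$. Suppose that $\sqrt n(\B-\gen)\ge c>0$ along a subsequence.

Fix $\eta,\eta'\in(0,1)$. Apply the lemma with $\eta$ to obtain a coarse partition, and then with $\eta'$ to obtain a refinement. Let $g=(g_1,\ldots,g_{r'})$ be an orthonormal basis of the centered functions on the fine partition, whose first $r$ elements span those on the coarse one. These functions are bounded uniformly in $n$. Along a subsequence $r$ and $r'$ are constant, and $r$ has a bound that does not depend on $\eta'$.

Let $x(w)$ be the coefficients of $F(w,\cdot)$ along $g$, and let $X_n=\Eb[x(W)\mid Z_{[n]}]$, so that $\|X_n\|_4\le\|m\|_2$. A superscript $(r)$ selects the first $r$ coordinates. Lemma \ref{lem:chain} and Theorem \ref{thm:formula}(i) give
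\begin{align}
|\sqrt n\,\gen-\Eb\ip{X_n}{\Gb g}|\le\eta',\qquad\sqrt n\,\B\le\eta+\Eb\ip{X_n^{(r)}}{\Gb h},\label{eq:reduce}
\end{align}
where $h\in\Hc^r$ attains the trace norm of the coarse part and satisfies $\Eb hh^T\preceq\Id$. Write $h=A_ng+h^\perp$ with $h^\perp$ orthogonal to $g$. Then $A_nA_n^T\preceq\Id$, and the coordinates of $h^\perp$ have variance at most one. Along a further subsequence, $A_n\to A$ and $(X_n,\Gb g,\Gb h^\perp)\to(X,\gamma,Y)$ in law. Here $\gamma$ is standard Gaussian, $\Eb Y=0$ and $\Eb Y_a^2\le1$. The moment bounds make both inner products in (\ref{eq:reduce}) uniformly integrable, so
\begin{align}
c\le\eta+\eta'+\big(\Eb\ip{X^{(r)}}{A\gamma}-\Eb\ip X\gamma\big)+\Eb\ip{X^{(r)}}Y.\label{eq:limit}
\end{align}

The vector $Y$ need not be Gaussian, but it is independent of $\gamma$. Indeed, fix vectors $u,v$, and expand $e^{i\ip u{g}/\sqrt n}$ and $e^{i\ip v{h^\perp}/\sqrt n}$ to first order. The linear terms are uncorrelated. The first remainder is $O(1/n)$ uniformly, and the second is $O(1/n)$ in $L^1$. The covariance of the two exponentials is thus $O(n^{-3/2})$. After taking $n$th powers, the joint characteristic function factorizes in the limit.

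Any coupling of $X_n$ with a copy of $\Gb g$ extends to a coupling of $Z_{[n]}$ with a sample $Z'_{[n]}$. By (\ref{eq:couple}) and Lemma \ref{lem:chain}, it satisfies $\Eb\ip{X_n}{\Gb'g}\le\sqrt n\,\gen+\eta'+o(1)$. The largest correlation over couplings is continuous under convergence of the marginals in the quadratic Wasserstein distance. Consequently,
\begin{align}
\Eb\ip X{\gamma'}\le\Eb\ip X\gamma+2\eta'\quad\text{for every standard Gaussian $\gamma'$ coupled with $X$.}\label{eq:mc}
\end{align}
Pad $A$ with zero rows to make it square, and take $\gamma'=A\gamma+(\Id-AA^T)^{1/2}N$. This shows that the bracket in (\ref{eq:limit}) is at most $2\eta'$.

For the last term, fix $a\le r$ and $\tau\in(0,1]$, and let $T$ be a centered function of $Y$ with $|T|\le1$. The $\chi^2$ divergence of $\gamma_a+\tau T$ from the standard Gaussian is $\Eb e^{\tau^2TT'}-1\le\tau^4$, where $T'$ is an independent copy of $T$. Talagrand's inequality $W_2^2\le2\KL$ for the Gaussian measure \cite{talagrand} shows that a monotone function of $\gamma_a+\tau T$ is standard Gaussian and lies within $\sqrt2\tau^2$ of it in $L^2$. Substituting this function for the $a$th coordinate of $\gamma$ in (\ref{eq:mc}) gives
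\begin{align*}
\tau\Eb[X_aT]\le2\eta'+\sqrt2\|m\|_2\tau^2 .
\end{align*}
With $\tau=\sqrt{\eta'}$ we get $\Eb[X_aT]\le C\sqrt{\eta'}$, where $C$ depends only on $\|m\|_2$. Let $2\lambda T$ be the centered version of $Y_a\one\{|Y_a|\le\lambda\}$. Then $\|Y_a-2\lambda T\|_{4/3}\le2\lambda^{-1/2}$. H\"older's inequality and the choice $\lambda=(\eta')^{-1/3}$ give $\Eb[X_aY_a]\le C'(\eta')^{1/6}$.

Thus $c\le\eta+3\eta'+C'r(\eta')^{1/6}$. Letting $\eta'\to0$ and then $\eta\to0$ gives a contradiction.
\end{proof}

\subsection{Looseness for All Other Learning Rules}

Let $\Zc$ be arbitrary and $\ell\in[0,1]$. A \emph{learning rule} $T$ maps each finitely supported distribution $\nu$ on $\Zc$ to a distribution on $\Wc$, and at sample size $n$ it outputs $W\sim T(\hat\xi)$. Put $v(\nu)(z)=\Eb_{T(\nu)}\ell(W,z)$. We call $T$ \emph{continuous} if, for every finite $\Zc_0\subseteq\Zc$ and $z\in\Zc_0$, this quantity is continuous in $\nu$ on the simplex over $\Zc_0$.

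\begin{theorem}\label{thm:iff}
For a continuous learning rule $T$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every finite $\Zc_0\subseteq\Zc$, we have $\B\le(1+o(1))\gen+o(1/n)$, uniformly over $\xi$ in compact subsets of the open simplex over $\Zc_0$.
\item[(ii)] There is a regularizer $R$ such that, for every finitely supported $\nu$, the distribution $T(\nu)$ minimizes $\Eb_\rho L_\nu+R(\rho)$, with a finite minimum.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:finite} shows that (ii) implies (i). Assume (i), and fix $\Zc_0$. The polynomials $v_n(\xi)=\Eb v(\hat\xi)$ take values in $[0,1]^{\Zc_0}$ and converge to $v(\xi)$. Let $u,u'$ be vectors whose entries sum to zero. Differentiating the product measure $\xi^n$ gives
\begin{align}
-u'\cdot\partial_uv_n(\xi)=n\ip{u'/\xi}{K(u/\xi)}_{\Hc}.\label{eq:jac}
\end{align}
Since $K$ is centered in both arguments, it follows that
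\begin{align*}
n\,\gen=-\sum_{\{z,z'\}\subseteq\Zc_0}\xi(z)\xi(z')\,(e_z-e_{z'})\cdot\partial_{e_z-e_{z'}}v_n(\xi),
\end{align*}
where $e_z$ is the point mass at $z$. Let $\chi\ge0$ be smooth and compactly supported in the open simplex. Integration by parts shows that $n\int\chi\,\gen\,d\xi$ is bounded in $n$. By (i) and the lower bound in (\ref{eq:formula}),
\begin{align}
n\int\chi\,(\|K\|_*-\Tr K)\,d\xi\to0,\qquad n\int\chi\,\|K\|_*\,d\xi=O(1).\label{eq:slack}
\end{align}
Let $K$ have singular values $s_a$ and singular vectors $h_a,g_a$, and let $P=(K^*K)^{1/2}\succeq0$. In the Hilbert--Schmidt norm,
\begin{align*}
\|K-P\|_{\rm HS}^2=2\sum_as_a^2(1-\ip{h_a}{g_a})\le2\|K\|_*(\|K\|_*-\Tr K).
\end{align*}
By (\ref{eq:slack}) and the Cauchy--Schwarz inequality, $n\int\chi\|K-P\|_{\rm HS}\,d\xi\to0$. Integrating (\ref{eq:jac}) by parts, we conclude that
\begin{align*}
\int(\partial_u\chi)\,u'\cdot v\,d\xi=\lim_{n\to\infty}n\int\chi\,\ip{u'/\xi}{P(u/\xi)}_{\Hc}\,d\xi
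\end{align*}
is a symmetric positive semidefinite form in $(u',u)$.

Now let $\chi$ range over the translates of a mollifier. The mollified field $v$ has a symmetric negative semidefinite Jacobian along the simplex. On a slightly smaller simplex, it is therefore the gradient of a concave function. Such a gradient satisfies
\begin{align}
\sum_{i=0}^l(\nu_{i+1}-\nu_i)\cdot v(\nu_i)\ge0\qquad\text{whenever }\nu_{l+1}=\nu_0.\label{eq:cyc}
\end{align}
By continuity, (\ref{eq:cyc}) holds for $v$ itself on the closed simplex. As $\Zc_0$ is arbitrary, it holds for every cycle of finitely supported distributions.

We finish with Rockafellar's construction \cite{rockafellar}. Fix $\nu_0$, and let $\Phi(\nu)$ be the infimum of the sum in (\ref{eq:cyc}) over all chains from $\nu_0$ to $\nu_{l+1}=\nu$. It is finite by (\ref{eq:cyc}), and extending a chain by one step gives
\begin{align}
\Phi(\nu')\le\Phi(\nu)+(\nu'-\nu)\cdot v(\nu).\label{eq:super}
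\end{align}
Define $R(\rho)=\sup_{\nu'}\{\Phi(\nu')-\Eb_\rho L_{\nu'}\}$. Then $\Eb_\rho L_\nu+R(\rho)\ge\Phi(\nu)$ for every $\rho$. For $\rho=T(\nu)$, (\ref{eq:super}) shows that the supremum is attained at $\nu'=\nu$, so equality holds. This proves (ii).
\end{proof}

\rem For a deterministic rule, restricting $R$ to point masses gives an ordinary penalty on $w$. By Proposition \ref{prop:robust}, (ii) also follows if (i) holds for $\sum_j\Gamma_j$ in place of $\B$, with components of total $L^2$ norm $e^{o(n)}$. For such decompositions, neither exact cumulant generating functions nor reference distributions enlarge the class of rules with tight bounds.

\rem Gradient descent need not be a regularized ERM; see \cite{dauber} for related results. For example, let $\ell=(wx-y)^2/2$, $a=\Eb_\nu x^2$ and $b=\Eb_\nu xy$. Two steps of size $\eta$ from zero give $w=\eta b(2-\eta a)$. Condition (ii) would make the form $\frac12w^2\,da-w\,db$ closed, which requires $b[(2-\eta a)^2-1]=0$. This fails on any finite alphabet for which $(a,b)$ fills an open set. The outputs and losses are bounded there, so Theorem \ref{thm:iff} shows that (i) fails as well.

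\section{Extension: High-Dimensional Convex Problems}\label{sec:sco}

Livni's hard instance \cite{livni} is a quadratic location problem, so Corollary \ref{cor:quad} gives $\B=\gen$ for the sample mean on it. One might therefore hope that decomposition always removes the dependence on the dimension. It does not.

Let $\Wc$ be the unit ball of $\Rb^d$. A data point $z$ consists of an integer label and a convex $1$-Lipschitz function $f$, and $\ell(w,z)=f(w)$. For this problem, ERM with a quadratic penalty has excess risk and generalization error $O(n^{-1/2})$ in every dimension \cite{sco}.

\begin{theorem}\label{thm:sco}
There are absolute constants $C,c>0$ such that the following holds for $d\ge Cn^2\ln(2n)$. If an algorithm has expected excess risk at most $1/4$ under every finitely supported distribution, then $\B\ge c\sqrt d/n^3$ under some finitely supported distribution.
\end{theorem}

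The first step of the proof is the fingerprinting argument of \cite{bsu}, a technique also used in \cite{livni,attias}. We then add rare convex functions that test which samples were seen.

\begin{proof}
Let $q=1/(2n)$, $\tau=1/(4n)$ and $k=\lfloor e^{d/(64n^2)}\rfloor$. Choose $C$ so that $k\ge256n^3$. Draw $\theta$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$, and let $\mu_\theta$ be the product law on $\{\pm d^{-1/2}\}^d$ with mean $\theta$.

First run the algorithm on the functions $-\ip w{X_i}$, with $X_i\sim\mu_\theta$ and independent uniform labels in $[k]$. Differentiating the product law gives
\begin{align*}
\Eb\Big[W_a\sum_i(X_{ia}-\theta_a)\Bigm|\theta\Big]=(1/d-\theta_a^2)\,\partial_{\theta_a}\Eb[W_a\mid\theta].
\end{align*}
We integrate by parts in $\theta_a$ and sum over $a$. Accuracy and $\Eb|\theta|\ge1/2$ then give
\begin{align*}
n\Eb\ip W{X_1-\theta}=2\Eb\ip W\theta\ge2(\Eb|\theta|-1/4)\ge1/2 .
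\end{align*}
Hence the score $S=(\ip W{X_1-\theta}-\tau)_+\in[0,2]$ has mean at least $1/(4n)$.

Next, draw $c_1,\ldots,c_k$ i.i.d.\ from $\mu_\theta$. For $Y\subseteq[k]$, let
\begin{align*}
f_Y(w)=\tfrac12\max_{i\in Y}\,(\ip w{c_i-\theta}-\tau)_+,\qquad f_\emptyset=0 .
\end{align*}
These functions are convex and $1$-Lipschitz, with values in $[0,1]$. Define $\xi$ as follows. With probability $1-q$, the data point has a uniform label $i\in[k]$ and the function $-\ip w{c_i}$. With probability $q$, it has the function $f_Y$ and a label outside $[k]$ that encodes $Y$, where $Y$ contains each index independently with probability $q$.

Let $E$ be the event that the $n$ training labels are distinct elements of $[k]$, and that $\ip W{c_i-\theta}\le\tau$ for every unsampled $i$. Given distinct labels in $[k]$, and averaging over the $c_i$, the samples have the same law as in the first experiment given distinct labels. The unsampled vectors are independent of $W$ given $\theta$ and the labels. By Hoeffding's inequality, one of them exceeds the threshold with probability at most $ke^{-d\tau^2/2}\le1/k$. Therefore
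\begin{align}
\Eb[S\one_E]\ge(1-q)^n\left(\frac1{4n}-\frac{n^2+2}k\right)\ge\frac1{16n}.\label{eq:score}
\end{align}

Let $\pi=(1-q)/k$ and $e_i(z)=\one\{z\text{ has label }i\}-\pi$. With a fresh random set $Y$, define
\begin{align*}
\Theta=\Eb\Big[f_Y(W)\sum_i(\one\{i\in Y\}-q)e_i(Z_1)\Big]=q(1-q)\sum_i\Eb[D_ie_i(Z_1)],
\end{align*}
where $D_i=f_{Y\cup\{i\}}(W)-f_{Y\setminus\{i\}}(W)\ge0$. Suppose that $E$ occurs and that $Y$ avoids the labels of $Z_2,\ldots,Z_n$. Then $D_i=S/2$ for the label $i$ of $Z_1$. Also $q\sum_i\Eb D_i=\Eb\sum_{i\in Y}D_i\le1$, since only a unique maximizer in $Y$ can contribute. By (\ref{eq:score}),
\begin{align*}
\Theta\ge\frac{q(1-q)^n}{32n}-\frac1k\ge\frac1{256n^2}.
\end{align*}
This is an average over $\theta$ and the $c_i$. We fix values for which the same lower bound holds, and these determine $\xi$.

Let $\Psi(z',z)=\sum_i(\one\{i\in Y\}-q)e_i(z)$ if the label of $z'$ encodes $Y$, and $\Psi(z',z)=0$ otherwise. This kernel is bounded and centered in each argument. For any decomposition, we thus have
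\begin{align*}
q\Theta=-\sum_j\Eb[G_j(U_j,\tilde Z)\Psi(\tilde Z,Z_1)]\le q\sum_js_j\Big(\Eb\sum_i\Eb[e_i(Z_1)\mid U_j]^2\Big)^{1/2},
\end{align*}
by the Cauchy--Schwarz inequality and the independence of the events $\{i\in Y\}$. Write $\Eb[e_i(Z_1)\mid U_j]=\pi t_i$, so that $-1\le t_i\le1/\pi$. The function $\varphi$ of Section \ref{sec:formula} satisfies $\varphi(t)\ge\frac t2\ln(1+t)$ for $t\ge0$, and $\varphi(t)\ge t^2/2$ for $t\le0$. Since $t/\ln(1+t)$ is increasing and $1/\pi\ge k$, both cases give $\pi^2t_i^2\le2\pi\varphi(t_i)/\ln k$. Finally, $\Eb\sum_i\pi\varphi(t_i)\le I(U_j;Z_1)$. It follows that $\Theta\le\B/\sqrt{\ln k}$, and so $\B\ge\sqrt{\ln k}/(256n^2)\ge c\sqrt d/n^3$.
\end{proof}

\rem Theorems \ref{thm:finite} and \ref{thm:lip} therefore cannot hold uniformly over all alphabets and dimensions. Theorem \ref{thm:sco} concerns the square-root form. It does not rule out bounds with an additive distortion term, such as those in \cite{sefidgaran}.

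\section{Conclusion}\label{sec:conc}

We identified the best decomposed mutual information bound through the trace norm of the influence operator. Among continuous learning rules, this bound is asymptotically tight precisely for regularized empirical risk minimizers. This confirms, for decomposed bounds, the expectation in \cite{ztl} that tightness extends beyond the Gaussian example, and it determines how far it extends.

The optimal features depend on the data distribution, so our results measure the power of the method and do not provide an estimator. The converses do not apply to bounds that condition on further samples, or that optimize the change of measure separately for each value of $Z_i$. It remains open how large $\B/\gen$ can be for convex regularized ERM when the dimension is proportional to the sample size.

\appendix
\section{Proof of Lemma \ref{lem:clt}}\label{app:clt}

We combine Gaussian interpolation with an exchangeable pair, both standard devices in Stein's method (see, e.g., \cite{meckes}). Let $\psi_s(y)=\Eb\psi(y+\sqrt sN)$, let $H_s\succeq0$ be its Hessian, and put $q=\kappa/\sqrt s$. We claim that for $s\ge\kappa^2$ and $|y-y'|\le2\beta$,
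\begin{align}
H_s(y')\preceq(1+q)H_s(y)+\kappa^{-1}e^{-t^2/2}\,\Id.\label{eq:hess}
\end{align}
Indeed, $H_s(y)$ is the average of $H_{s/2}$ under $\mathcal N(y,\frac s2\Id)$. Gaussian integration by parts gives $0\preceq H_{s/2}\preceq(2/\kappa)\Id$. Outside a set of probability at most $\frac12e^{-t^2/2}$ under $\mathcal N(y',\frac s2\Id)$, the density of this law relative to $\mathcal N(y,\frac s2\Id)$ is at most
\begin{align*}
\exp\big(4\beta^2/s+2\sqrt2\beta t/\sqrt s\big)\le e^{0.6q}\le1+q .
\end{align*}
This proves (\ref{eq:hess}).

Write $S=\sum_ig_i$. Let $g',g''$ be independent copies of $g_1$, and let $S',S''$ be the sums with $g_1$ replaced by them. For a function $s(\alpha)\ge\kappa^2$, put $f(\alpha)=\Eb\psi_{s(\alpha)}(\sqrt\alpha S)$ and $D=\Eb\Tr H_s(\sqrt\alpha S)\ge0$. Exchangeability gives
\begin{align*}
\Eb\ip S{\nabla\psi_s(\sqrt\alpha S)}=\frac n2\Eb\ip{g_1-g'}{\nabla\psi_s(\sqrt\alpha S)-\nabla\psi_s(\sqrt\alpha S')}.
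\end{align*}
Together with the heat equation, this shows that for $0<\alpha<1$,
\begin{align*}
f'(\alpha)=\frac{s'(\alpha)}2D+\frac n4\int_0^1\Eb\Big[(g_1-g')^TH_s\big(\sqrt\alpha(uS+(1-u)S')\big)(g_1-g')\Big]du .
\end{align*}
The argument of $H_s$ is within $2\beta$ of $\sqrt\alpha S''$, which is independent of $(g_1,g')$. Moreover, $g_1-g'$ has covariance $2\Id$ and $\Eb|g_1-g'|^2\le2\beta^2$. Applying (\ref{eq:hess}) in both directions, we obtain
\begin{align*}
\frac D2\Big(s'+\frac n{1+q}\Big)-\omega\le f'(\alpha)\le\frac D2\big(s'+n(1+q)\big)+\omega .
\end{align*}

Choose $\sqrt s=\sqrt{n(1-\alpha)}+\kappa$. Then $s'\le-n(1+q)$, so $f(1)\le f(0)+\omega$. Since $\Eb\psi(S)\le f(1)$ by Jensen's inequality, this is the upper bound.

Next choose $\sqrt s=\sqrt{n(1-\alpha)+4\kappa^2}-\kappa$. Then $s'=-n/(1+q)$, so $f(1)\ge f(0)-\omega$, and therefore
\begin{align}
\Eb\psi\big((\sqrt n-\kappa)N\big)\le\Eb\psi(S+\kappa N)+\omega .\label{eq:smooth}
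\end{align}
To remove the noise on the right, let $a=\sqrt n-2\kappa$ and $\lambda=a/(a+\kappa)$. Applying (\ref{eq:smooth}) to the $\lambda$-Lipschitz function $\psi(\lambda\,\cdot)$ and using convexity gives
\begin{align*}
\Eb\psi(aN)\le\Eb\psi\big(\lambda S+(1-\lambda)aN\big)+\lambda\omega\le\lambda\Eb\psi(S)+(1-\lambda)\Eb\psi(aN)+\lambda\omega .
\end{align*}
Rearranging gives the lower bound.\qed

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}

We construct a decomposition of $F'$ with finitely valued features such that $\sum_j\sqrt{2s_j^2H(U_j)}\le\eta$, where $H$ is the entropy. Both claims then follow from (\ref{eq:basic}), permutation invariance and the inequality $\sum_iI(U_j;Z_i')\le H(U_j)$. Constants $C$ depend only on $d$ and $\|m\|_2$.

For $j\ge1$, take a $2^{-j}$-net of $\Wc\cap\{|w|\le2^j\}$ with at most $(3\cdot4^j)^d$ points. Let $\pi_j(w)$ be the nearest net point if $|w|\le2^j$, and $0$ otherwise. For any partition, $F'$ is Lipschitz with envelope $m'=m+\Pi m$, and $\|m'\|_2\le2\|m\|_2$. We write
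\begin{align*}
F'(w,z)=F'(\pi_Jw,z)+\sum_{j\ge J}\big[F'(\pi_{j+1}w,z)-F'(\pi_jw,z)\big],
\end{align*}
and split the $j$th bracket according to whether $|w|\le2^j$.

The first part is bounded by $2^{1-j}m'(z)$ and depends on a feature of entropy at most $Cj$. The second part is bounded by $2^{j+1}m'(z)$ and depends on $\pi_{j+1}(W)\one\{|W|>2^j\}$. This feature is nonzero with probability at most $2^{-4j}$, so its entropy is at most $Cj2^{-4j}$. By Hoeffding's lemma, each part contributes at most $C2^{-j}\sqrt j$. The series of absolute values is at most $C(1+|w|)m'(z)$, which gives the domination required in (\ref{eq:dec}). We choose $J$ so that these contributions sum to at most $\eta/2$.

The feature $\pi_J(W)$ takes at most $M=(3\cdot4^J)^d+1$ values. If $\|F'(u,\cdot)\|_2\le\zeta$ for each value $u$, the first term contributes at most $\zeta\sqrt{2M\ln M}$. This is at most $\eta/2$ for small $\zeta$.

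It remains to choose the partition. All the functions $F(u,\cdot)$ are dominated by $2^Jm$. By truncation and rounding, they are within $\zeta/2$ in $L^2$ of simple functions whose size and number of values depend only on the allowed parameters. Intersect their joint level sets with the given partition, obtaining at most $k_1$ cells. For $p\le p_0/k_1$, merge each cell of probability less than $p$ into the largest cell within the same original cell. The simple functions need to be changed only on a set of probability at most $k_1p$, which moves them by at most $\zeta/2$ when $p$ is small. Since conditional expectation is the best $L^2$ approximation, $\|F'(u,\cdot)\|_2\le\zeta$ follows.\qed

\end{document}
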